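# A Short Proof of State Space Collapse for Non-Monetary Rate Control Through Client Deletion

Claude

*Autonomous unpublished manuscript*

***Abstract*— The non-monetary rate control mechanism of Zhao, Ray, and Hou rests on a state space collapse theorem. Under maximum-relative-queue-length scheduling, every steady-state moment of the deviation of the queues from their target proportions is bounded uniformly in the load. This paper gives an elementary proof in the original setting: a slotted single server, at most one arrival per client and one service per slot with fixed conditional means, positive target proportions, and request rates bounded away from zero. A two-case induction shows that, on every sample path, the shortfall of a client is controlled by the queue obtained by deleting that client. This queue stays out of heavy traffic, so a scalar recursion completes the proof, with explicit constants and no appeal to a drift theorem. For smooth strictly concave utilities, convex polynomial cost, and an interior optimum, we also give short proofs of the mechanism's other two theorems, on efficiency and on convergence of its distributed protocol.**

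***Index Terms*— State space collapse, heavy traffic, sample path comparison, non-monetary mechanism, distributed rate control.**

## I. Introduction

A client of a shared server slows down everyone else when it raises its request rate. Prices can make the client account for this effect, but many networks have no way to collect them. Zhao, Ray, and Hou [1] showed that the server can charge in delay instead. Their mechanism consists of a rule that assigns a target delay to each client, a scheduling policy that realizes the targets, and a protocol by which clients adjust their rates.

Unlike a price, a delay cannot simply be announced: the scheduler has to produce it. We therefore regard [1, Theorem 2] as the main theorem of that work. It states that the maximum-relative-queue-length (MRQ) policy keeps the steady-state queues within a bounded distance of their target proportions, in every moment, however close the load is to capacity.

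The proof in [1] follows the drift method of Eryilmaz and Srikant [2]. It uses three Lyapunov functions. The drift of the first is bounded above with a hypothetical service rate vector, and the drift of the second is bounded below by accounting for unused service. A further lemma combines these into a drift bound for the third, and a theorem of Hajek [3] then supplies the moments.

In this paper, we give a more direct argument. A client that holds less than its share of the backlog is not served. While this lasts, the server works only for the remaining clients, whose load is bounded away from capacity even when the whole system is critically loaded. The shortfall of the client is therefore controlled by an ordinary stable queue. Since the total excess equals the total shortfall, nothing else needs to be bounded.

Our contributions are as follows.

1) We prove [1, Theorem 2] for all moments and all stable loads in its original slotted model, with positive targets and request rates bounded below. The proof is self-contained, and its only step involving the scheduler is a deterministic induction.

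2) In the same model, we obtain an explicit exponential moment bound. It depends only on the number of clients, the smallest target proportion, and the ratio of the minimum request rate to the service rate.

3) Under the concavity and interior optimum assumptions of [1], we derive its Theorems 1 and 3 from one monotonicity lemma. The protocol converges for all vanishing step sizes with infinite sum, whether or not they are square summable.

Section II discusses earlier work, and Section III sets up the model. Sections IV, V, and VI treat allocation, scheduling, and rate control, with theorems numbered as in [1]. Section V contains the entire proof of the main theorem and does not use Sections IV or VI. Section VII concludes.

## II. Related Work

MRQ is a generalized longest queue rule, whose heavy traffic behavior was studied by Van Mieghem [4]. It is also a case of MaxWeight scheduling, for which Stolyar [5] proved state space collapse on the diffusion scale. Eryilmaz and Srikant [2] introduced the steady-state moment formulation used in [1]. Singh and Stolyar [6, Lemma 13] gave a short quadratic drift argument for the first moment of the deviation, after establishing integrability through Hajek's theorem. Recently, Liang *et al.* [7] proved finite-time collapse under adaptive arrivals, again by subtracting the drifts of two squared norms. The works [2], [5]–[7] cover general service constraints. Our argument uses the single server structure of [1].

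The closest ideas come from sample path proofs of diffusion limits. Atar and Saha [8, Lemma 4.1] proved collapse over a finite horizon for the policy that serves the longest queue, using the fact that a queue below the average receives no service. We start from the same fact. The principle that an underloaded group of classes with priority has negligible backlog goes back to work on priority queues; see Whitt [9] and Reiman [10]. What we add is Lemma 2, an inequality valid at all times that turns these ideas into steady-state bounds. We are not aware of an earlier statement of it. Lemma 3 is a standard single queue estimate in the manner of Kingman [11] and Hajek [3]; see also [12, Section 2]. We prove it in full.

The polynomial allocation rule is due to Ray and Goldmanis [13] and follows the logic of Groves [14]. We analyze it as a potential game in the sense of Monderer and Shapley [15]. The counting argument for budget balance is the one in [1], and the comparison in Lemma 1 extends a boundary case in [1, Appendix B]. Like [1], we analyze the protocol with the usual ascent estimate for projected gradients [16].

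## III. System Model

There are $N\ge2$ clients and one server of rate $\mu$. Client $i$ chooses a request rate $\lambda_i$, and $\Lambda:=\sum_i\lambda_i$. Given constants $\lambda_\delta>0$ and $H<\mu$ (written $(1-\epsilon)\mu$ in [1]), the feasible region is

$$\mathcal S:=\{\boldsymbol\lambda:\ \Lambda\le H,\ \lambda_i\ge\lambda_\delta\text{ for all }i\}.$$

Client $i$ has a smooth, increasing, strictly concave utility $U_i$. If its requests are assigned average delay $D_i(\boldsymbol\lambda)$, its net utility is $U_i(\lambda_i)-\lambda_iD_i(\boldsymbol\lambda)$. The total delay cost, written $\Lambda C(\Lambda)$ in [1], is a polynomial $\Gamma(\Lambda)=\sum_{j=1}^mc_j\Lambda^j$ of degree $m$ that is convex over the feasible loads. The server wants to maximize

$$F(\boldsymbol\lambda):=\sum_iU_i(\lambda_i)-\Gamma(\Lambda).$$

Being strictly concave, $F$ has a unique maximizer $\boldsymbol\lambda^*$ on $\mathcal S$. As in [1], it is assumed to be an interior point.

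*Definition 1:* A feasible rate vector is a *Nash Equilibrium* if no client can raise its net utility by a feasible change of its own rate. A rule $[D_i(\cdot)]$ is *efficient* if its set of Nash Equilibria is $\{\boldsymbol\lambda^*\}$.

## IV. Efficiency of the Delay Allocation

We first show that, away from the optimum, some client has both a reason and room to move. Let $\boldsymbol h:=\nabla F$, so that $h_i(\boldsymbol\lambda)=U_i'(\lambda_i)-\Gamma'(\Lambda)$.

*Lemma 1: For each $\boldsymbol\lambda\in\mathcal S$ other than $\boldsymbol\lambda^*$, there is a client $i$ such that either $h_i(\boldsymbol\lambda)<0$ and $\lambda_i>\lambda_\delta$, or $h_i(\boldsymbol\lambda)>0$ and $\Lambda<H$.*

*Proof:* We have $\boldsymbol h(\boldsymbol\lambda^*)=\boldsymbol 0$, each $U_i'$ is strictly decreasing, and $\Gamma'$ is nondecreasing. If $\Lambda\ge\Lambda^*$, then some $i$ has $\lambda_i>\lambda_i^*\ge\lambda_\delta$, and so $h_i(\boldsymbol\lambda)<0$. Otherwise $\Lambda<\Lambda^*\le H$ and some $i$ has $\lambda_i<\lambda_i^*$, so $h_i(\boldsymbol\lambda)>0$. ∎

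For a vector $\boldsymbol p$ of $N$ nonnegative integers, let $|\boldsymbol p|$ be its sum and $G(\boldsymbol p)$ its number of nonzero entries. The allocation rule of [1] is

$$\lambda_iD_i=\Gamma(\Lambda)-R_i,\qquad R_i:=\sum_{j=1}^mc_j\sum_{\substack{|\boldsymbol p|=j\\ p_i=0}}\frac{N-1}{N-G(\boldsymbol p)}\binom{j}{\boldsymbol p}\prod_l\lambda_l^{p_l},\tag{1}$$

where $\binom{j}{\boldsymbol p}$ is the multinomial coefficient.

*Theorem 1: In the model of Section III, the rule (1) is efficient. If $m<N$, it also satisfies the budget identity $\sum_i\lambda_iD_i=\Gamma(\Lambda)$.*

*Proof:* Since $R_i$ does not involve $\lambda_i$, the net utility of client $i$ differs from $F$ by a function of the other rates alone. Hence $\boldsymbol\lambda^*$ is a Nash Equilibrium. At any other feasible point, the client given by Lemma 1 gains from a small feasible move.

If $m<N$, each $\boldsymbol p$ with $1\le|\boldsymbol p|\le m$ contributes to exactly $N-G(\boldsymbol p)>0$ of the $R_i$. The multinomial theorem gives $\sum_iR_i=(N-1)\Gamma(\Lambda)$, which is the budget identity. ∎

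*Remark:* The condition $m<N$ is left implicit in [1]. Efficiency does not need it, but the budget identity does, since a monomial containing all $N$ rates occurs in no $R_i$.

## V. Delay Scheduling and State Space Collapse

Time is divided into slots $t=0,1,\dots$, and rates are measured per slot. Let $A_j(t)\in\{0,1\}$ be the number of arrivals of client $j$ in slot $t$, and let $S(t)\in\{0,1\}$ be the offered service. With $\mathcal F_t$ denoting the history before these are drawn,

$$\mathbb E[A_j(t)\mid\mathcal F_t]=\lambda_j,\qquad \mathbb E[S(t)\mid\mathcal F_t]=\mu.\tag{2}$$

This is the slotted model of [1, Section V], where (2) is used in Eqs. (21) and (24). We need no independence among the clients or between arrivals and service.

As in [1], the target queue lengths $g_i=\lambda_iD_i$ are assumed positive. Let $\hat g_i:=g_i/\sum_jg_j$ be the target proportions, and let $\hat g_{\min}:=\min_i\hat g_i$.

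*Definition 2 (MRQ [1]):* In slot $t$, the server selects a client $J(t)$ that maximizes $Q_j(t)/\hat g_j$, where $Q_j(t)$ is the queue length of client $j$. Any tie-breaking rule is allowed here.

Starting from a fixed vector of nonnegative integers, the queues evolve by

$$Q_j(t+1)=\big(Q_j(t)+A_j(t)-S(t)\mathbf 1\{J(t)=j\}\big)^+.$$

The deviation from the target proportions, and the norm in which [1] measures it, are

$$\boldsymbol Q_\perp:=\boldsymbol Q-\Big(\sum_jQ_j\Big)\hat{\boldsymbol g},\qquad \|\boldsymbol x\|^2:=\sum_i\frac{x_i^2}{\hat g_i}.$$

Now delete client $i$ and pool the others into one queue, keeping the same arrivals and offered service. With $B_i(t):=\sum_{j\ne i}A_j(t)$, the length of this queue is

$$X_i(0):=\sum_{j\ne i}Q_j(0),\qquad X_i(t+1):=\big(X_i(t)+B_i(t)-S(t)\big)^+.$$

The first lemma says that $X_i$ controls the shortfall of client $i$. In the next two proofs we write $X,B,S$ for $X_i(t),B_i(t),S(t)$, and a prime marks a value at time $t+1$.

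*Lemma 2: On every sample path, for all $i$ and $t$,*

$$-Q_{\perp,i}(t)\le1+\hat g_iX_i(t).\tag{3}$$

*Proof:* The left side is $Z:=\hat g_i\sum_{j\ne i}Q_j-(1-\hat g_i)Q_i$, so (3) holds at time $0$. Suppose it holds at time $t$, and note that $X'\ge X+B-S\ge B-S$.

If $Z>0$, then $Q_i/\hat g_i<\sum_jQ_j\le\max_jQ_j/\hat g_j$, because the $\hat g_j$ sum to one. MRQ therefore selects a nonempty queue other than $i$. The other queues change by $B-S$ in total and $Q_i$ does not fall, so

$$Z'\le Z+\hat g_i(B-S)\le1+\hat g_i(X+B-S)\le1+\hat g_iX'.$$

If $Z\le0$, we use only that the other queues gain at most $B$ and that $Q_i$ loses at most $S$:

$$Z'\le\hat g_iB+(1-\hat g_i)S=S+\hat g_i(B-S)\le1+\hat g_iX'.\qquad∎$$

Deleting a client frees at least $\lambda_\delta$ of the capacity, whatever the total load. This gives the second lemma.

*Lemma 3: Suppose that (2) holds, $\Lambda\le\mu$, and $\lambda_i\ge\lambda_\delta$. With $\theta:=\lambda_\delta/(2N\mu)$,*

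$$\limsup_{t\to\infty}\mathbb E\,e^{\theta X_i(t)}\le\frac{2\mu}{\lambda_\delta}.$$

*Proof:* Let $\xi:=B-S$. Its conditional mean is $\Lambda-\lambda_i-\mu\le-\lambda_\delta$. Its conditional second moment is at most $N\mu$, since $\xi^2\le(N-1)B+S$. As $|\theta\xi|\le\theta N\le1/2$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E[e^{\theta\xi}\mid\mathcal F_t]\le1-\theta\lambda_\delta+\theta^2N\mu=1-\theta\lambda_\delta/2.$$

Next, $e^{\theta X'}\le e^{\theta(X+\xi)}+\theta S$. Indeed, $X'=X+\xi$ unless $X+\xi=-1$, in which case $S=1$ and the claim reads $1\le e^{-\theta}+\theta$. Taking expectations,

$$\mathbb E\,e^{\theta X'}\le(1-\theta\lambda_\delta/2)\,\mathbb E\,e^{\theta X}+\theta\mu.$$

Iterating this inequality proves the lemma. ∎

Following [1], fix $\hat{\boldsymbol g}$, $\mu$, and $\lambda_\delta$, and consider systems indexed by $\varepsilon:=\mu-\Lambda>0$. The cap $H$ plays no role. Let $\bar{\boldsymbol Q}^{(\varepsilon)}$ be the steady state, that is, the limit in distribution of $\boldsymbol Q(t)$.¹

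*Theorem 2: Suppose that (2) holds, $\Lambda\le\mu$, and $\lambda_i\ge\lambda_\delta$ and $\hat g_i>0$ for all $i$. Let $\eta:=\lambda_\delta\sqrt{\hat g_{\min}}/(4N\mu)$. Under MRQ,*

$$\limsup_{t\to\infty}\mathbb E\,e^{\eta\|\boldsymbol Q_\perp(t)\|}\le\frac{4\mu}{\lambda_\delta}.\tag{4}$$

*Consequently, for all $\varepsilon>0$ and $r=1,2,\dots$, the steady state satisfies*

$$\mathbb E\big\|\bar{\boldsymbol Q}^{(\varepsilon)}_\perp\big\|^r\le N_r:=\left\lceil\frac{4\mu}{\lambda_\delta}\cdot\frac{r!}{\eta^r}\right\rceil.\tag{5}$$

*Proof:* The entries of $\boldsymbol Q_\perp$ sum to zero, so their absolute values sum to twice their negative parts. By Lemma 2,

$$\sqrt{\hat g_{\min}}\,\|\boldsymbol Q_\perp\|\le\sum_i|Q_{\perp,i}|\le2\Big(N+\sum_i\hat g_iX_i\Big).$$

Multiply by $\theta/2$ and exponentiate. Convexity and $e^{\theta N}\le2$ give

$$e^{\eta\|\boldsymbol Q_\perp\|}\le2\sum_i\hat g_ie^{\theta X_i},$$

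so Lemma 3 yields (4). By Fatou's lemma the bound passes to the limit in distribution, and $x^r\le r!\,\eta^{-r}e^{\eta x}$ for $x\ge0$ gives (5). ∎

*Remark:* The integers $N_r$ do not depend on $\varepsilon$, so (5) is the full assertion of [1, Theorem 2]. The lower bound on the request rates is a standing assumption of [1], and it provides the uniform constant $\delta$ in Eq. (22) there. Since rates enter $N_r$ only through $\lambda_\delta/\mu$, our constants are also independent of the slot length.

¹ The theorem in [1] presupposes this limit, and so does (5). It exists whenever $\boldsymbol Q(t)$ is a time-homogeneous Markov chain, as in [1]. The total queue length has drift $-\varepsilon$ off the empty state, so that state is reached from everywhere and is positive recurrent by Foster's criterion. It is aperiodic because a slot has no arrivals with probability at least $1-\Lambda>0$. The bound (4) needs no steady state.

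## VI. Convergence of the Distributed Protocol

We return to the model of Section III. In the protocol of [1], the server broadcasts $\Lambda(k)$, $\Gamma'(\Lambda(k))$, and a step size $\kappa(k)>0$ in iteration $k$. Client $i$ then sets

$$\lambda_i(k+1)=\min\Big\{\max\big\{\lambda_i(k)+\kappa(k)h_i(\boldsymbol\lambda(k)),\ \lambda_\delta\big\},\ \frac{H\lambda_i(k)}{\Lambda(k)}\Big\}.\tag{6}$$

By Lemma 1, the two limits in (6) cannot hold every client in place except at the optimum. This is enough for convergence, and there is no need to track when the iterates touch the boundary.

*Theorem 3: In the model of Section III, suppose that $\boldsymbol\lambda(0)\in\mathcal S$, $\kappa(k)\to0$, and $\sum_k\kappa(k)=\infty$. Then the sequence (6) converges to the Nash Equilibrium $\boldsymbol\lambda^*$.*

*Proof:* See the Appendix. ∎

*Remark:* Square summable step sizes tend to zero, so this contains [1, Theorem 3]. Finite termination there corresponds to a sequence that reaches $\boldsymbol\lambda^*$ and stays constant.

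## VII. Conclusions

In the slotted single server model, state space collapse under MRQ follows from a sample path comparison with queues that each omit one client. This replaces the multidimensional drift analysis with an induction and a scalar recursion, and it gives explicit constants. The efficiency and convergence theorems both follow from the existence of an improving client. Lemma 2 holds for arbitrary zero-one arrival and offered service sequences, so extending Theorem 2 to such inputs beyond (2) requires only a moment bound for a single underloaded queue.

## Appendix
## Proof of Theorem 3

For $\boldsymbol\lambda\in\mathcal S$, let $d_i(\boldsymbol\lambda,\kappa)$ be $\kappa h_i(\boldsymbol\lambda)$ clipped to the interval

$$\big[\lambda_\delta-\lambda_i,\ \lambda_i(H/\Lambda-1)\big],$$

which contains $0$. The update (6) sends $\boldsymbol\lambda$ to $\boldsymbol\lambda+\boldsymbol d(\boldsymbol\lambda,\kappa)$, and this point again lies in $\mathcal S$. We have $h_id_i\ge0$ and $|d_i|=\min\{\kappa|h_i|,\rho_i\}$, where $\rho_i$ is the distance from $0$ to the endpoint in the direction of $h_i$ (either endpoint if $h_i=0$).

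Define $\phi(\boldsymbol\lambda):=\boldsymbol h(\boldsymbol\lambda)\cdot\boldsymbol d(\boldsymbol\lambda,1)$, using the ordinary dot product. This function is continuous and nonnegative on $\mathcal S$. By Lemma 1, it vanishes only at $\boldsymbol\lambda^*$. For $\kappa\le1$ and $\boldsymbol d=\boldsymbol d(\boldsymbol\lambda,\kappa)$, the formula for $|d_i|$ gives

$$\boldsymbol h\cdot\boldsymbol d\ge\kappa\phi(\boldsymbol\lambda),\qquad \boldsymbol d\cdot\boldsymbol d\le\kappa\,\boldsymbol h\cdot\boldsymbol d.$$

Let $L\ge1$ bound the operator norm of the Hessian of $F$ on the compact convex set $\mathcal S$. For $\kappa\le1/L$, Taylor's theorem yields

$$F(\boldsymbol\lambda+\boldsymbol d)-F(\boldsymbol\lambda)\ge\boldsymbol h\cdot\boldsymbol d-\frac L2\,\boldsymbol d\cdot\boldsymbol d\ge\frac12\,\boldsymbol h\cdot\boldsymbol d\ge\frac\kappa2\,\phi(\boldsymbol\lambda).$$

Thus $F(\boldsymbol\lambda(k))$ is eventually nondecreasing, and $\sum_k\kappa(k)\phi(\boldsymbol\lambda(k))<\infty$ because $F$ is bounded. Since $\sum_k\kappa(k)=\infty$, we get $\liminf_k\phi(\boldsymbol\lambda(k))=0$. By compactness, a subsequence converges to a zero of $\phi$, which must be $\boldsymbol\lambda^*$. Monotonicity now gives $F(\boldsymbol\lambda(k))\to F(\boldsymbol\lambda^*)$ along the whole sequence. Every limit point therefore maximizes $F$, and so $\boldsymbol\lambda(k)\to\boldsymbol\lambda^*$. ∎
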